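\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Tr}{\mathrm{Tr}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}

\begin{document}
\title[Nearly Unbiased Diagonal Loading]{Nearly Unbiased Diagonal Loading for Singular Gaussian Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inverting a covariance matrix estimated from fewer samples than variables is a basic task in statistics, signal processing and randomized linear algebra. The usual remedy, diagonal loading, gives a biased estimate of $(\Sigma+\lambda I)^{-1}$. Marzetta, Tucci and Simon, and later Tucci and Wang, treated singular covariance matrices by random dimension reduction. In this paper we use a data dependent reduction to find how far the bias can be removed for centered Gaussian samples, real or complex. We delete at most two random directions from the sample and divide by a random number in place of the sample size $n$. For every $\Sigma$ whose effective dimension $d=\Tr\,\Sigma(\Sigma+\lambda I)^{-1}$ is at most $n-1$, the relative bias of the result is at most $e^{-d}(ed/(n-1))^{n-1}$. In dimension at least $2n+2$ and for $d\ge1$, no estimator improves the worst case exponent $n\log(n/d)$ by more than $O(n)$, and for $d\ge n+1$ none has a smaller worst case relative bias than the zero matrix. A sequential version, with a parameter $t>0$, is exactly unbiased for every $\Sigma$ and uses at most $d+t+2$ samples on average. We also give variance bounds which do not involve the dimension.
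\end{abstract}

\maketitle

\section{Introduction}

Many procedures depend on a covariance matrix through its inverse. Examples are adaptive beamforming, portfolio selection, linear regression and Newton's method. In large problems it is common to compute many cheap estimates of this inverse, each from a small sample or a small random sketch of the data, and then to average them. Averaging reduces the variance and leaves the bias unchanged. The accuracy of such a scheme is therefore limited by the bias of a single estimate, which is known as the \emph{inversion bias} \cite{DLDM}.

More precisely, let $x_1,\ldots,x_n$ be independent centered Gaussian vectors in $\mathbb{R}^m$ or $\mathbb{C}^m$ with unknown covariance matrix $\Sigma$. Write $M=(x_1,\ldots,x_n)$ for the data matrix and
\begin{equation}
K=\frac1n MM^*
\end{equation}
for the sample covariance matrix. This model includes the Gaussian sketch of an arbitrary fixed matrix $A$, for which $\Sigma=A^*A$. If $n\ge m+2$ and $\Sigma$ is invertible, a known multiple of $K^{-1}$ is an unbiased estimate of $\Sigma^{-1}$. If $n<m$, then $K$ is singular, and one usually fixes $\lambda>0$ and aims at the loaded inverse $R$, whose complexity is measured by the \emph{effective dimension} $d$:
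\begin{equation}
R=(\Sigma+\lambda I_m)^{-1},\qquad d=d_\lambda(\Sigma)=\Tr(\Sigma R).
\end{equation}
Often $d$ is much smaller than $m$. Our goal is to find how small the bias of an estimate of $R$ can be when $n$ is comparable to $d$.

The standard estimates are the inverses of the diagonal loadings $\alpha K+\beta I_m$ (see for instance \cite{LW}). Random matrix theory shows that the leading term of the bias disappears if $MM^*$ is divided by $n-d$ instead of $n$. Corrections of this kind are studied by Derezi\'nski et al.\ \cite{DBPM,DLDM} and LeJeune et al.\ \cite{LPJBT}, and Romanov, Zhang and Pilanci \cite{RZP} compute the correction from the sketch itself. For independent samples the resulting guarantees are asymptotic, or decay like a power of $n$. Bias reduction of higher order was developed by Koltchinskii \cite{Kol}, and Liu and Sch\"afer \cite{LS} have recently brought this point of view to sketched ridge regression.

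Exact formulas are known when the samples are drawn from a \emph{surrogate design}, in which their joint law is weighted by a determinant \cite{DBPM,DLM}. The sampling algorithms of \cite{DBPM} have access to the whole matrix that is sketched. One can also attach determinantal weights to the estimates which are averaged \cite{DM}, and without loading one can generate the weighted law from more than $m$ independent samples \cite{DWH}.

A different idea was introduced by Marzetta, Tucci and Simon \cite{MTS} and developed by Tucci and Wang \cite{TW}. They compress $K$ by a $p\times m$ matrix $\Phi$ with orthonormal rows and average over the Haar measure of the Stiefel manifold:
$$
\mathrm{invcov}_p(K)=\E_\Phi\big(\Phi^*(\Phi K\Phi^*)^{-1}\Phi\big).
$$
For complex Gaussian samples, invertible $\Sigma$ and $p<n$, the formula for the mean of an inverse Wishart matrix shows that $(1-p/n)\,\mathrm{invcov}_p(K)$ is exactly unbiased for $\mathrm{invcov}_p(\Sigma)$, however large $m$ is. Thus some regularized inverses can be estimated without bias from a singular $K$. It is natural to ask which ones.

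In Section \ref{sec:unbiased} we observe that, up to uniform limits, everything which can be estimated without bias comes from dimension reduction. We then show that for $m\ge 2n+2$ the least possible bias for a continuous matrix function $f(\Sigma)$, over all $\Sigma$ with spectrum in a given compact interval of positive numbers, is the error of best approximation of $f$ by polynomials of degree $n$, up to a factor $n+1$. In particular $R$ has no unbiased estimator.

Section \ref{sec:estimator} contains the main construction. We draw two orthonormal vectors in $\mathbb{R}^n$ (or one in $\mathbb{C}^n$) from a law which depends on the data, and delete these directions from the sample. The same draw produces a number $\tau$. If $W$ is the scatter matrix of what remains, then on the event $\tau>0$ the pair $(\tau,W)$ has \emph{exactly} a determinant weighted law. So a surrogate design can be extracted from an ordinary singular sample, with no knowledge of $\Sigma$ or $d$. The estimator $\widehat R=(W/\tau+\lambda I_m)^{-1}$, set to zero when $\tau\le0$, satisfies
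\begin{equation}\label{eq:intro}
(1-\epsilon)R\preceq\E\widehat R\preceq R,\qquad \epsilon=e^{-d}\Big(\frac{ed}{n-1}\Big)^{n-1},
\end{equation}
for every $m$ and every $\Sigma$ with $d\le n-1$. In Section \ref{sec:sequential} we let the data decide when to stop sampling. For any $t>0$ this gives an exactly unbiased estimator of $R$ which uses at most $d+t+2$ samples on average.

In Section \ref{sec:performance} we study the variance and prove lower bounds. After a truncation which replaces $d$ by $d+1$ in \eqref{eq:intro}, bilinear forms of $\widehat R$ have relative mean squared error $O(1/(n-d))$, provided $n-d\ge C\sqrt{n\log n}$. We know of no earlier estimator for $n<m$ which combines this variance with an exponentially small bias when $n$ is a fixed multiple of $d$. Conversely, let $m\ge2n+2$. Over all $\Sigma$ of effective dimension at most $d$, the least worst case relative bias is $\exp(-n\log(n/d)+O(n))$ if $1\le d\le n-1$, and it equals $1$ if $d\ge n+1$. Hence the threshold in \eqref{eq:intro} and the leading term of its exponent cannot be improved.

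\medskip
{\bf Notation:} We treat both fields together by putting
$$
r=2\ \text{ for real data},\qquad r=1\ \text{ for complex data}.
$$
A standard Gaussian vector $z$ has density proportional to $e^{-\|z\|^2/r}$, and $N(0,\Sigma)$ is the law of $\Sigma^{1/2}z$. The matrix $\Sigma$ may be singular. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $e_j(A)$ for the $j$th elementary symmetric polynomial of the eigenvalues of $A$. The letters $c,C$ denote positive absolute constants. An estimator may use independent randomness. In statements about its mean we can, and do, average this randomness out.

Let $\sigma_1,\ldots,\sigma_m$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\ldots,u_m$, and put $q_i=\sigma_i/(\sigma_i+\lambda)$. Let $\varepsilon_i$ be independent Bernoulli variables with means $q_i$. For $\alpha\subset\{1,\ldots,m\}$ define
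$$
N_\alpha=\sum_{i\notin\alpha}\varepsilon_i,\qquad N=N_\emptyset,\qquad N_i=N_{\{i\}},
$$
so that $\E N=d$. Finally, $\Pi_t$ is an independent Poisson variable with mean $t\ge0$. Chernoff's bound states that for $k\ge D=d+t$ and $k>0$,
\begin{equation}\label{eq:chernoff}
\Prob(N+\Pi_t\ge k)\le e^{-D}(eD/k)^k\le e^{-(k-D)^2/(2k)}.
\end{equation}

\section{Some Properties of Unbiased Estimators}\label{sec:unbiased}

We begin by recalling three classical facts.

\subsection{Preliminaries}
Given points $s_0<\cdots<s_{n+1}$, put $w_i=\prod_{j\ne i}(s_i-s_j)^{-1}$. These weights alternate in sign. The divided difference $\sum_iw_if(s_i)$ vanishes on polynomials of degree at most $n$ and equals $1$ on monic polynomials of degree $n+1$. For a continuous real function $f$ on $[a,b]$, let $E_n(f)$ be its uniform distance from the polynomials of degree at most $n$. By the equioscillation theorem (see \cite{Riv}),
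\begin{equation}\label{eq:equi}
E_n(f)=\max_{a\le s_0<\cdots<s_{n+1}\le b}\frac{|\sum_iw_if(s_i)|}{\sum_i|w_i|}.
\end{equation}

Next, let $B$ be a $k\times k$ Hermitian matrix with distinct eigenvalues $b_l$, and let $y_1,\ldots,y_k$ be distinct real numbers. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that, for the Haar measure on the unitary group,
\begin{equation}\label{eq:HCIZ}
\int e^{-\Tr(BU\mathrm{diag}(y)U^*)}\,dU=c(B)\,\frac{\det(e^{-y_jb_l})_{j,l}}{\Delta(y)},
\end{equation}
where $\Delta(y)=\prod_{i<j}(y_j-y_i)$ and $c(B)$ does not depend on $y$.

Finally, let $\det(\partial)$ be the differential operator with constant coefficients on $m\times m$ symmetric or Hermitian matrices which satisfies $\det(\partial)e^{\Tr(B\Sigma)}=\det(B)e^{\Tr(B\Sigma)}$. Under a substitution $\Sigma\mapsto L\Sigma L^*$ with $L$ invertible it is only multiplied by a constant. Cayley's identity (see \cite{CSS}) reads
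\begin{equation}\label{eq:cayley}
\det(\partial)(\det\Sigma)^s=(\det\Sigma)^{s-1}\prod_{j=0}^{m-1}\Big(s+\frac jr\Big),\qquad\Sigma\succ0.
\end{equation}

\subsection{Unbiased estimation and dimension reduction}
The following elementary proposition explains the role of the compressions used in \cite{MTS,TW}.

\begin{proposition}\label{prop:compress}
Let $n\le m$, and let $F$ be a continuous real function on a compact set $\mathcal C$ of positive definite matrices. The following are equivalent.
\begin{enumerate}
\item For every $\epsilon>0$ there is an estimator $\delta$, integrable under every positive definite $\Sigma$, with $|\E_\Sigma\delta-F(\Sigma)|\le\epsilon$ on $\mathcal C$.
\item $F$ is a uniform limit of linear combinations of the functions $e^{-\Tr(B\Sigma)}$, where $B\succeq0$ has rank at most $n$.
\item $F$ is a uniform limit of finite sums $\sum_j\psi_j(\Phi_j\Sigma\Phi_j^*)$, where the $\psi_j$ are continuous and the $\Phi_j$ are $n\times m$ matrices with orthonormal rows.
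\end{enumerate}
\end{proposition}

\begin{proof}
The exponentials in (2) are exactly the values of the characteristic function of $M$. Hence (2) implies (1), with $\delta$ a trigonometric polynomial. Conversely, for $\Sigma\in\mathcal C$ the densities of $M$ are bounded by a fixed multiple of the density for $\Sigma=bI_m$, with $b$ large. Trigonometric polynomials are dense in $L^1$ of this Gaussian measure, so (1) implies (2).

Every $B$ in (2) can be written as $\Phi^*B'\Phi$ with $B'\succeq0$, so (2) implies (3). For fixed $\Phi$, the functions $e^{-\Tr(B'\Phi\Sigma\Phi^*)}$ span an algebra which contains the constants and separates the values of $\Phi\Sigma\Phi^*$. By the Stone--Weierstrass theorem, (3) implies (2).
\end{proof}

\subsection{The least bias for a function of the covariance matrix}
When $n<m$, there are exact linear relations between the possible laws of the data.

\begin{lemma}\label{lem:relation}
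Let $m=r(n+1)$ and $0<s_0<\cdots<s_{n+1}$. There are random covariance matrices $\Sigma_0,\ldots,\Sigma_{n+1}$ such that $\Sigma_i$ has the eigenvalues $s_j$, $j\ne i$, each with multiplicity $r$, and the corresponding marginal laws $P_i$ of $M$ satisfy
$$
\sum_iw_iP_i=0.
$$
Consequently, if an estimator $\delta$ is integrable under every $P_i$, and $\|\E_\Sigma\delta-f(\Sigma)\|\le\epsilon$ for all $\Sigma$ with one of these spectra, then
\begin{equation}\label{eq:lower}
\epsilon\ge\frac1{n+1}\cdot\frac{|\sum_iw_if(s_i)|}{\sum_i|w_i|}.
\end{equation}
\end{lemma}

\begin{proof}
Consider first complex data. Let $s^{(i)}$ be the list $s$ with $s_i$ omitted, and put $\Sigma_i=U\mathrm{diag}(s^{(i)})U^*$ with $U$ Haar distributed. The characteristic function of $P_i$ is given by \eqref{eq:HCIZ} with $y=s^{(i)}$, where $B\succeq0$ has size $n+1$ and rank at most $n$. By continuity we may assume that the eigenvalues of $B$ are distinct. One of them is zero. Since $w_i=(-1)^{n+1-i}\Delta(s^{(i)})/\Delta(s)$, the Fourier transform of $\sum_iw_iP_i$ is a multiple of
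$$
\sum_i(-1)^i\det(e^{-s_jb_l})_{j\ne i,\,l}.
$$
This is the expansion of a determinant of size $n+2$ along an added column of ones. The zero eigenvalue supplies a second column of ones, so the determinant vanishes.

For real data, map a complex sample $x$ to $\sqrt2\,(\mathrm{Re}\,x,\mathrm{Im}\,x)$. This is a real Gaussian vector whose covariance has the same eigenvalues, each repeated twice.

Finally, $\Tr f(\Sigma_i)=r\sum_jf(s_j)-rf(s_i)$ and $\sum_iw_i=0$. The mean of $\Tr\,\delta$ under $P_i$ differs from $\Tr f(\Sigma_i)$ by at most $m\epsilon$. Multiplying by $w_i$ and summing gives \eqref{eq:lower}.
\end{proof}

The bound \eqref{eq:lower} also applies when $m>r(n+1)$. It suffices to add a fixed diagonal block to every $\Sigma_i$ and to keep only the upper left block of $\delta$.

\begin{theorem}\label{thm:poly}
Let $m\ge r(n+1)$ and $0<a<b$, and let $f$ be a continuous real function on $[a,b]$. Then
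$$
\frac{E_n(f)}{n+1}\le\inf_\delta\ \sup_{aI_m\preceq\Sigma\preceq bI_m}\|\E_\Sigma\delta-f(\Sigma)\|\le E_n(f),
$$
where $\delta$ ranges over all estimators which are integrable for these $\Sigma$. In particular, $f(\Sigma)$ has an unbiased estimator on this set if and only if $f$ is a polynomial of degree at most $n$.
\end{theorem}

\begin{remark}
For $f(s)=1/s$, a classical formula of Chebyshev gives
$$
E_n(f)=\frac{b-a}{2ab}\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^n.
$$
This rate deteriorates with the condition number, and the theorem says nothing about variance. The estimator of the next section does not have the first defect, and its variance is bounded in Section \ref{sec:performance}.
\end{remark}

\begin{proof}
For $j\le n$ the product $(x_1x_1^*)\cdots(x_jx_j^*)$ has mean $\Sigma^j$, as in \cite{KV}. This gives the upper bound. The densities of $M$ over the given set are bounded by a fixed multiple of the density for $\Sigma=bI_m$, so $\delta$ is integrable under the mixtures $P_i$. The lower bound now follows from \eqref{eq:lower} and \eqref{eq:equi}.
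\end{proof}

\section{The rescaled loading estimator}\label{sec:estimator}

Let $n\ge r$ and $p=n-r$. Consider the $n\times n$ Gram matrix $S=M^*M/\lambda$. Draw an independent standard Gaussian matrix $G$ of size $n\times(2r-1)$, and define
\begin{equation}
\tau=\text{the $r$th largest eigenvalue of }GG^*-S.
\end{equation}
By Sylvester's law of inertia, a number $t>0$ equals $\tau$ if and only if the $r$th largest eigenvalue of $G^*(S+tI_n)^{-1}G$ is $1$. When $\tau>0$ we put $H=(S+\tau I_n)^{-1/2}G$, and we define an $n\times r$ matrix $V$ with orthonormal columns as follows.

For complex data $H$ is a unit vector, and we take $V=H$. For real data the $3\times3$ matrix $H^TH$ has eigenvalues $b_1\ge1\ge b_3$, and we will see that both inequalities are almost surely strict. In an eigenbasis,
$$
\|Hy\|^2-\|y\|^2=(b_1-1)y_1^2-(1-b_3)y_3^2
$$
is a product of two independent linear forms. Hence there are exactly two planes in $\mathbb R^3$ on which $H$ is an isometry. They are the two circular sections of the ellipsoid $\|Hy\|=1$. We choose one of them by a fair coin, choose a uniformly random orthonormal basis $U\in\mathbb R^{3\times2}$ of it, and take $V=HU$.

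In both cases we split the sample as $MM^*=W+YY^*$, where
$$
Y=MV,\qquad W=M(I_n-VV^*)M^*.
$$
For a cutoff $t_0\ge0$, the \emph{rescaled loading estimator} is
\begin{equation}\label{eq:estimator}
\widehat R=\Big(\frac W\tau+\lambda I_m\Big)^{-1}\ \text{ if }\tau>t_0,\qquad\widehat R=0\ \text{ otherwise}.
\end{equation}
We also put $\widehat Q=I_m-\lambda\widehat R$ if $\tau>t_0$, and $\widehat Q=0$ otherwise. This is an estimate of $\Sigma R$.

The equation which defines $\tau$ is a randomized form of $\Tr(S+tI_n)^{-1}=1$, the empirical Marchenko--Pastur equation behind the correction in \cite{RZP}. The next lemma is the reason for this particular randomization. We write $dV$ for the uniform probability measure on the Stiefel manifold of $n\times r$ matrices with orthonormal columns, and $V_\perp$ for an $n\times p$ matrix which completes $V$ to an orthonormal basis.

\begin{lemma}\label{lem:density}
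Fix $S\succeq0$. On the event $\tau>0$ the matrix $V$ is almost surely well defined, and $(\tau,V)$ has the density
\begin{equation}\label{eq:kernel}
k_S(t,V)=\frac{e^{-t}}{p!}\,e^{-\Tr(V^*SV)/r}\det(tI_p+V_\perp^*SV_\perp),\qquad t>0,
\end{equation}
with respect to $dt\,dV$.
\end{lemma}

\begin{proof}
Write $A=S+tI_n$ and $D=V^*A^{-1}V$. Jacobi's identity for complementary minors gives $\det A\det D=\det(V_\perp^*AV_\perp)$. It is enough to show that the density is
\begin{equation}\label{eq:claim}
\gamma\,\det A\,\det D\,e^{-\Tr(V^*AV)/r}
\end{equation}
with a constant $\gamma$ which does not depend on $S$. Indeed, for $S=0$ we have $\tau>0$ almost surely and \eqref{eq:claim} equals $\gamma t^pe^{-t}$, so $\gamma=1/p!$.

For complex data, the map $(t,V)\mapsto G=A^{1/2}V$ is a bijection from the product of $(0,\infty)$ and the unit sphere onto the set where $\tau>0$. Its differential is
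$$
dG=A^{1/2}\big(dV+\tfrac12A^{-1}V\,dt\big).
$$
Multiplication by $A^{1/2}$ on $\mathbb C^n$ has real determinant $\det A$, and the component of $\frac12A^{-1}V$ normal to the sphere is $D/2$. Since $\|G\|^2=V^*AV$, we obtain \eqref{eq:claim}.

For real data, describe a plane in $\mathbb R^3$ by its unit normal $\eta$ in the closed upper hemisphere, and choose an orthonormal basis $U=U(\eta)$ of the plane which depends smoothly on $\eta$. Consider the map
$$
\Psi(t,V,g,\eta)=A^{1/2}VU^T+g\eta^T,\qquad g\in\mathbb R^n.
$$
Its domain has dimension $1+(2n-3)+n+2=3n$, the same as the space of matrices $G$. The preimages of $G$ correspond to the pairs $(t,\eta)$ such that $U^TG^TA^{-1}GU=I_2$. By interlacing, this equation forces the middle eigenvalue of $G^TA^{-1}G$ to be $1$. Thus $t=\tau$, the plane is one on which $H$ is an isometry, and $V=HU$.

We compute the Jacobian of $\Psi$. The vector $\omega=U^Td\eta$ gives orthonormal coordinates on the tangent plane of the hemisphere, and $\Omega=dU^TU$ is antisymmetric. We have $dG\,\eta=dg-A^{1/2}V\omega$ and
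$$
dG\,U=A^{1/2}Z,\qquad Z=dV+V\Omega+\tfrac12A^{-1}V\,dt+A^{-1/2}g\,\omega^T.
$$
The variable $dg$ appears only in $dG\,\eta$ and contributes the factor $1$. Multiplication of the two columns of $Z$ by $A^{1/2}$ contributes $\det A$. The term $dV$ ranges over the tangent space $\{Z:V^TZ+Z^TV=0\}$ of the Stiefel manifold. Up to a constant, the remaining factor is therefore the determinant of
$$
(dt,\omega)\longmapsto V^TZ+Z^TV=D\,dt+h\omega^T+\omega h^T,\qquad h=V^TA^{-1/2}g.
$$
In the coordinates $(11),(12),(22)$ this determinant is
$$
\det\begin{pmatrix}D_{11}&2h_1&0\\ D_{12}&h_2&h_1\\ D_{22}&0&2h_2\end{pmatrix}
=2(D_{22}h_1^2-2D_{12}h_1h_2+D_{11}h_2^2)=2\det D\cdot h^TD^{-1}h.
$$
So the Jacobian of $\Psi$ is a constant multiple of $\det A\,\det D\cdot h^TD^{-1}h$.

If $b_1=1$ or $b_3=1$, the kernel of $H^TH-I_3$ contains a plane. For this plane $h=U^TH^TH\eta=0$, so $G$ is a critical value of $\Psi$. Such $G$ form a null set by Sard's theorem. The image of the points with $\eta$ on the equator is also a null set. Hence almost every $G$ has two preimages if $\tau>0$, and none otherwise.

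Now apply the area formula, and use $\Tr(G^TG)=\Tr(V^TAV)+\|g\|^2$. A preimage chosen by a fair coin has a density proportional to
$$
\det A\,\det D\cdot h^TD^{-1}h\cdot e^{-\Tr(V^TAV)/2}\,e^{-\|g\|^2/2},
$$
with a constant which does not depend on $S$. For standard Gaussian $g$ the vector $h$ has covariance $D$, so $h^TD^{-1}h$ has mean $2$. Integrating over $g$ and $\eta$ gives \eqref{eq:claim}. This density is invariant under $V\mapsto VO$ for $O\in O(2)$, so it does not change when $U(\eta)$ is replaced by a uniformly random basis.
\end{proof}

Let $\mathcal W_p$ be the Wishart law, that is, the law of $XX^*$ where $X$ has $p$ independent $N(0,\Sigma)$ columns. For $p\ge0$ and $t>0$ define the measure
\begin{equation}\label{eq:mu}
\mu_{p,t}(dW)=\frac{t^pe^{-t}}{p!}\cdot\frac{\det(W/t+\lambda I_m)}{\det(\Sigma+\lambda I_m)}\,\mathcal W_p(dW).
\end{equation}
The sum of these measures over $p$ is a surrogate design in the sense of \cite{DBPM}.

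\begin{theorem}\label{thm:law}
For every $\Sigma\succeq0$, on the event $\tau>0$ the triple $(\tau,W,Y)$ has the law
$$
dt\ \mu_{p,t}(dW)\ N(0,\lambda\Sigma R)^{\otimes r}(dY).
$$
\end{theorem}

\begin{remark}
Given $\tau>0$, the deleted columns are exact independent samples with covariance $\lambda\Sigma R$. For invertible $\Sigma$ this is $(\Sigma^{-1}+\lambda^{-1}I_m)^{-1}$. Ordinary rejection sampling needs on average $\det(I_m+\Sigma/\lambda)^{1/r}\ge e^{d/r}$ samples to produce one such vector.
\end{remark}

\begin{proof}
By scaling we may take $\lambda=1$. We integrate against \eqref{eq:kernel} and exchange the integrals over $M$ and $V$. For fixed $V$, the matrices $Y=MV$ and $X=MV_\perp$ have independent $N(0,\Sigma)$ columns, and $W=XX^*$. In these variables
$$
k_S(t,V)=\frac{t^pe^{-t}}{p!}\det(I_m+W/t)\,e^{-\Tr(Y^*Y)/r}.
$$
The factor $e^{-\|y\|^2/r}$ turns the measure $N(0,\Sigma)$ into $\det(I_m+\Sigma)^{-1/r}N(0,\Sigma R)$. Since $Y$ has $r$ columns, we obtain exactly the denominator in \eqref{eq:mu}.
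\end{proof}

The next computation is of the kind used for surrogate designs in \cite{DBPM,DLM}. We work in the basis $u_1,\ldots,u_m$, and we put
\begin{equation}\label{eq:T}
T=R^{-1/2}(W/t+\lambda I_m)^{-1}R^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:minors}
For every principal submatrix $T_\alpha$ of $T$, including the empty one,
$$
\int\det T_\alpha\,d\mu_{p,t}=\Prob(N_\alpha+\Pi_t=p).
$$
Moreover $\int T_{ij}\,d\mu_{p,t}=0$ for $i\ne j$.
\end{lemma}

\begin{proof}
Take $\lambda=1$. Let $W'$ and $\Sigma'$ be obtained from $W$ and $\Sigma$ by deleting the rows and columns in $\alpha$. By Jacobi's identity,
$$
\det T_\alpha\cdot\frac{\det(I+W/t)}{\det(I+\Sigma)}=\frac{\det(I+W'/t)}{\det(I+\Sigma')}=\sum_j\frac{t^{-j}e_j(W')}{\det(I+\Sigma')}.
$$
Under $\mathcal W_p$ the terms with $j>p$ vanish. For $j\le p$ we have
\begin{equation}\label{eq:CB}
\int e_j(W')\,d\mathcal W_p=\frac{p!}{(p-j)!}\,e_j(\Sigma'),\qquad\frac{e_j(\Sigma')}{\det(I+\Sigma')}=\Prob(N_\alpha=j),
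\end{equation}
by the Cauchy--Binet formula and by the definition of $N_\alpha$. Hence the integral equals $\sum_{j\le p}\Prob(N_\alpha=j)\,t^{p-j}e^{-t}/(p-j)!$, as claimed. The last assertion holds because $\mu_{p,t}$ is invariant under conjugation by diagonal matrices of signs.
\end{proof}

\begin{theorem}\label{thm:bias}
For every $m$, every $\Sigma\succeq0$ and every $n\ge r$,
\begin{align}
\E\widehat R&=\sum_{i=1}^m\frac{\Prob(N_i+\Pi_{t_0}\le n-r)}{\sigma_i+\lambda}\,u_iu_i^*,\label{eq:meanR}\\
\E\widehat Q&=\sum_{i=1}^mq_i\,\Prob(N_i+\Pi_{t_0}\le n-r-1)\,u_iu_i^*.\label{eq:meanQ}
\end{align}
In particular, if $n\ge2$ and $D=d+t_0\le n-1$, then
\begin{equation}\label{eq:bias}
(1-\epsilon)R\preceq\E\widehat R\preceq R,\qquad\epsilon=e^{-D}\Big(\frac{eD}{n-1}\Big)^{n-1}\le\exp\Big(-\frac{(n-1-D)^2}{2(n-1)}\Big).
\end{equation}
\end{theorem}

\begin{remark}
If $t_0=0$ and $\Sigma$ has rank at most $n-r$, then $\widehat R$ is exactly unbiased. As a small example, take complex data with $n=1$. Then $W=0$ and $\tau=|G|^2-\|x_1\|^2/\lambda$, so $\E\widehat R=\lambda^{-1}\det(I_m+\Sigma/\lambda)^{-1}I_m$, in agreement with \eqref{eq:meanR}.
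\end{remark}

\begin{remark}
The proof also gives $\Prob(\tau>t)=\Prob(N+\Pi_t\le n-r)$. For complex data this is the formula of Gao, Smith and Clark \cite{GSC} for the law of $G^*(S+tI_n)^{-1}G$. For real data and $\Sigma=0$ it says that the middle eigenvalue of a $3\times3$ Wishart matrix has a Gamma law, which is a case of the decimation identities of Forrester and Rains \cite{FR}.
\end{remark}

\begin{remark}
Formula \eqref{eq:meanQ} applies to ridge regression. Suppose that real responses $y=M^T\beta+e$ are observed, with $e$ centered Gaussian and independent of $M$. The estimate $\tau^{-1}\widehat RM(I_n-VV^T)y$, taken to be zero if $\tau\le t_0$, has mean $(\E\widehat Q)\beta$. The population ridge solution is $\Sigma R\beta$. Each of its coordinates in the basis $(u_i)$ is thus estimated with relative bias at most $\Prob(N+\Pi_{t_0}\ge n-2)$.
\end{remark}

\begin{proof}
We have $\int_{t_0}^\infty\Prob(\Pi_t=j)\,dt=\Prob(\Pi_{t_0}\le j)$ for every integer $j$. By Theorem \ref{thm:law} and Lemma \ref{lem:minors}, with $T$ evaluated at $t=\tau$,
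\begin{equation}\label{eq:pi}
\E\big(\det T_\alpha\cdot\mathbf 1_{\tau>t_0}\big)=\Prob(N_\alpha+\Pi_{t_0}\le p),
\end{equation}
and the off--diagonal entries of $T\mathbf 1_{\tau>t_0}$ have mean zero. The case $\alpha=\{i\}$ gives \eqref{eq:meanR}. Together with the case $\alpha=\emptyset$ it shows that the $i$th eigenvalue of $\E\widehat Q$ is
$$
\Prob(N+\Pi_{t_0}\le p)-(1-q_i)\Prob(N_i+\Pi_{t_0}\le p)=q_i\Prob(N_i+\Pi_{t_0}\le p-1).
$$
Finally, \eqref{eq:bias} follows from \eqref{eq:meanR} and \eqref{eq:chernoff}, since $N_i\le N$ and $p+1\ge n-1$.
\end{proof}

\section{Sequential Method}\label{sec:sequential}

By Theorem \ref{thm:poly}, in large dimension some bias must remain if the sample size is fixed. The same is true for the reciprocal of a binomial parameter, and there the classical remedy is to sample until a target is reached \cite{Hal}. We now give such a rule for $R$.

Fix $t>0$. Draw the samples $x_1,x_2,\ldots$ one at a time, and add one independent standard Gaussian row to $G$ with each sample. Let $\tau_n$ be the value of $\tau$ after $n$ samples, and stop at
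$$
\nu=\min\{n\ge r:\tau_n>t\}.
$$
With $M$ and $S$ formed from these $\nu$ samples, draw $V$ from the probability density proportional to $k_S(t,V)$. Put $W=M(I_\nu-VV^*)M^*$ and
\begin{equation}\label{eq:seq}
\widetilde R=\Big(\frac Wt+\lambda I_m\Big)^{-1}.
\end{equation}

\begin{theorem}\label{thm:seq}
For every $m$, every $\Sigma\succeq0$ and every $t>0$, the variable $\nu-r$ has the law of $N+\Pi_t$, and on the event $\nu=p+r$ the matrix $W$ has the law $\mu_{p,t}$. In particular,
$$
\E\widetilde R=(\Sigma+\lambda I_m)^{-1}\qquad\text{and}\qquad\E\nu=d+t+r.
$$
\end{theorem}

\begin{remark}
Drawing $V$ needs no further samples. Repeat the construction of Section \ref{sec:estimator} with fresh copies of $G$, and accept the result with probability
$$
\mathbf 1_{\tau>t}\,\frac{\det(tI_p+V_\perp^*SV_\perp)}{\det(\tau I_p+V_\perp^*SV_\perp)}.
$$
By \eqref{eq:kernel}, the accepted $V$ has density proportional to $k_S(t,V)$.
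\end{remark}

\begin{proof}
Fix $n=p+r$, and let $M$ consist of the first $n$ samples. Let $\psi(M)$ be a bounded function which is invariant under $M\mapsto MO$ for all orthogonal, respectively unitary, matrices $O$. We claim that
\begin{equation}\label{eq:stop}
\E\big(\psi(M)\mathbf 1_{\nu=n}\big)=\E\Big(\psi(M)\int k_S(t,V)\,dV\Big).
\end{equation}
The matrices $GG^*-S$ at successive steps are nested, so $\tau_{n-1}\le\tau_n$ by interlacing. With the convention $\tau_{r-1}=-\infty$ this gives $\mathbf 1_{\nu=n}=\mathbf 1_{\tau_n>t}-\mathbf 1_{\tau_{n-1}>t}$.

Write $\chi_V(s)=\det(sI_p+V_\perp^*SV_\perp)$. By Lemma \ref{lem:density},
$$
\Prob(\tau_n>t\mid M)=\frac1{p!}\int e^{-\Tr(V^*SV)/r}\int_t^\infty e^{-s}\chi_V(s)\,ds\,dV.
$$
Suppose $p\ge1$. To treat $\tau_{n-1}$, replace $M$ by $MO$ with $O$ Haar distributed. This changes neither the law of $M$ nor $\psi(M)$, and it turns the Gram matrix of the first $n-1$ samples into the compression of $S$ to a uniformly random hyperplane. To choose a uniform hyperplane and a uniform frame $V$ inside it, we may first choose $V$ and then choose the normal uniformly in the range of $V_\perp$. The mean determinant of the compression of a $p\times p$ matrix $B$ to a uniform hyperplane is $e_{p-1}(B)/p$. For $B=sI_p+V_\perp^*SV_\perp$ this is $\chi_V'(s)/p$. Therefore Lemma \ref{lem:density} shows that the average of $\Prob(\tau_{n-1}>t\mid MO)$ over $O$ is
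$$
\frac1{p!}\int e^{-\Tr(V^*SV)/r}\int_t^\infty e^{-s}\chi_V'(s)\,ds\,dV.
$$
This is also correct for $p=0$, when it vanishes. Since $\int_t^\infty e^{-s}(\chi_V-\chi_V')\,ds=e^{-t}\chi_V(t)$, subtraction gives \eqref{eq:stop}.

For a bounded function $f$, apply \eqref{eq:stop} to the mean $\psi(M)$ of $f(W)$ under the normalized density $k_S(t,\cdot)$. The normalization cancels, and the computation in the proof of Theorem \ref{thm:law} gives
$$
\E\big(f(W)\mathbf 1_{\nu=p+r}\big)=\E\int f\big(M(I_n-VV^*)M^*\big)k_S(t,V)\,dV=\int f\,d\mu_{p,t}.
$$
Lemma \ref{lem:minors} with $\alpha=\emptyset$ now gives the law of $\nu$, which is therefore finite almost surely. Summing the same lemma over $p$ shows that $\E T=I_m$, that is, $\E\widetilde R=R$.
\end{proof}

\section{Performance and Lower Bounds}\label{sec:performance}

In this section we bound the fluctuations of the two estimators, and we compare the bias of $\widehat R$ with that of all other estimators.

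\subsection{Mean squared error}

\begin{theorem}\label{thm:variance}
There are absolute constants $c,C,C_0$ with the following property. Consider one of the two cases:
\begin{enumerate}
\item[(a)] $T=R^{-1/2}\widehat RR^{-1/2}$ with $t_0=1$, where $n\ge2$ and $n-d\ge C_0\sqrt{n\log n}$, and $v=1/(n-d)$;
\item[(b)] $T=R^{-1/2}\widetilde RR^{-1/2}$ with any $t>0$, and $v=1/t+(1+\|\Sigma\|/\lambda)e^{-ct}$.
\end{enumerate}
Then for all unit vectors $u$ and $w$,
$$
\E|u^*(T-I_m)w|^2\le Cv\qquad\text{and}\qquad\E\|(T-I_m)u\|^2\le C(d+1)v.
$$
\end{theorem}

\begin{remark}
For comparison, take real data with $n\ge m+4$ and $\Sigma$ invertible. The classical unbiased estimate of $u^T\Sigma^{-1}u$ has relative variance $2/(n-m-3)$. Case (a) gives the same order with $m$ replaced by $d$.
\end{remark}

\begin{remark}
Let $\overline T$ be the average of $L$ independent copies of $T$ in case (a). By \eqref{eq:bias},
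$$
\E\|(\overline T-I_m)u\|^2\le\frac{C(d+1)}{L(n-d)}+\exp\Big(-\frac{(n-d-2)^2}{n-1}\Big).
$$
If $d\le(1-\eta)n$ for a fixed $\eta>0$, the first term dominates until $L$ is exponentially large in $n$.
\end{remark}

The proof is a second moment computation, given in Appendix \ref{app:variance}.

\subsection{The least bias for a given effective dimension}
In this subsection $d>0$ is a bound on the effective dimension. Define
$$
\mathcal B(m,n,d)=\inf_\delta\ \sup_{\Sigma\succeq0,\ d_\lambda(\Sigma)\le d}\big\|R^{-1/2}(\E_\Sigma\delta)R^{-1/2}-I_m\big\|.
$$
The infimum is over all estimators based on $n$ samples which are integrable for these $\Sigma$. They may depend on $d$ and may have infinite variance. By scaling, $\mathcal B$ does not depend on $\lambda$, and the estimator $\delta=0$ shows that $\mathcal B\le1$.

\begin{theorem}\label{thm:minimax}
Let $n\ge2$.
\begin{enumerate}
\item If $m\ge n+1$ and $d\ge n+1$, then $\mathcal B(m,n,d)=1$.
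\item If $m\ge r(n+1)$ and $0<d\le n-1$, then
$$
\frac{e^{-d}}{n+1}\Big(\frac d{4n+8}\Big)^{n+1}\le\mathcal B(m,n,d)\le e^{-d}\Big(\frac{ed}{n-1}\Big)^{n-1}.
$$
\end{enumerate}
\end{theorem}

\begin{remark}
For $m\ge r(n+1)$ and $1\le d\le n-1$ we obtain $\log\mathcal B=-n\log(n/d)+O(n)$. Also, $\mathcal B\le e^{-x^2/2}$ when $d\le n-1-x\sqrt n$ and $x\ge0$. So the least bias falls from $1$ to nearly $0$ in a window of width $O(\sqrt n)$ at $d=n$.
\end{remark}

\begin{proof}
Take $\lambda=1$. We begin with (2). The upper bound is \eqref{eq:bias} with $t_0=0$, since that bound increases with $D$ on $[0,n-1]$. For the lower bound put $b=d/(n+2)$ and consider the Chebyshev points
$$
s_j=\frac b2\Big(1-\cos\frac{j\pi}{n+1}\Big),\qquad0\le j\le n+1.
$$
Their sum is $d/2$. The monic Chebyshev polynomial of degree $n+1$ on $[0,b]$ takes the values $\pm2(b/4)^{n+1}$ at these points, with alternating signs. Hence $\sum_i|w_i|=\frac12(4/b)^{n+1}$. For $f(s)=1/(1+s)$ we have $|\sum_iw_if(s_i)|=\prod_j(1+s_j)^{-1}\ge e^{-d/2}$.

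Shift all the points slightly to the right. The weights do not change, and we still have $|\sum_iw_if(s_i)|\ge e^{-d}$ and $r\sum_js_j/(1+s_j)<d$. The matrices of Lemma \ref{lem:relation}, completed by a zero block, then have effective dimension less than $d$. For each such $\Sigma$, an admissible estimator is integrable under $(1+\eta)\Sigma$ for some $\eta>0$. A multiple of the corresponding density dominates the densities for all nearby matrices with the same range. By compactness the estimator is integrable under the mixtures $P_i$. Since $\|R\|\le1$, the relative bias is at least $\|\E_\Sigma\delta-R\|$, and \eqref{eq:lower} gives the lower bound.

We turn to (1). The class contains every matrix supported on the first $n+1$ coordinates, so we may assume $m=n+1$. Suppose that $\delta$ has relative bias at most $\epsilon$ for all $\Sigma\succ0$. Put $F(\Sigma)=\mathrm{Re}\,\E_\Sigma\delta_{mm}$ and $\theta(\Sigma)=(\Sigma^{-1})_{mm}$. By Proposition \ref{prop:compress}, $F$ is a locally uniform limit of combinations of exponentials $e^{-\Tr(B\Sigma)}$ with $\det B=0$. Hence $\det(\partial)F=0$ in the sense of distributions on the positive definite cone. Moreover, for $s>0$,
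$$
\big|sF(s\Sigma)-\big((\Sigma+s^{-1}I_m)^{-1}\big)_{mm}\big|\le\epsilon\,\theta(\Sigma).
$$
Therefore every weak-$*$ limit point of $sF(s\Sigma)/\theta(\Sigma)$, as $s\to\infty$, belongs to
$$
\mathcal K=\{h\in L^\infty:\ |h-1|\le\epsilon,\ \det(\partial)(h\theta)=0\}.
$$
This set is thus nonempty, convex and weak-$*$ compact.

For an invertible lower triangular matrix $L$ we have $\theta(L\Sigma L^*)=\theta(\Sigma)/|L_{mm}|^2$. So the maps $h(\Sigma)\mapsto h(L\Sigma L^*)$, which are linear and weak-$*$ continuous, preserve $\mathcal K$. The triangular group is solvable, and the Markov--Kakutani theorem, applied along its derived series, gives a common fixed point $h\in\mathcal K$. The group acts transitively on the cone, so $h$ is a constant.

On the other hand, differentiating \eqref{eq:cayley} at $s=0$ gives $\det(\partial)\log\det\Sigma=\gamma/\det\Sigma$ with $\gamma>0$. Differentiating this in $\Sigma_{mm}$ gives $\det(\partial)\theta=-\gamma\theta/\det\Sigma\ne0$. Hence $h=0$, and so $\epsilon\ge1$.
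\end{proof}

\subsection{Comments}
The results locate the sample size at which the bias of a loaded inverse can be removed, and they identify the leading term of its exponent. They do not identify the constant in the base $(d/n)^n$, and when $d$ is close to $n$ the two bounds in Theorem \ref{thm:minimax} leave the exponential rate open. We make no claim that the sequential rule is optimal. The exact formulas rely on the Gaussian law, which is available by design in sketching and is an assumption in statistics. Is there a similar construction for sparse sketches, or for the permutation based compressions of \cite{TW}? How many exact samples with covariance $\lambda\Sigma R$ can be extracted from $n$ samples with covariance $\Sigma$? We leave these questions, and a numerical study, for future work.

\appendix
\section{Computing the second moments of $T$}\label{app:variance}

Here we prove Theorem \ref{thm:variance}. Take $\lambda=1$ and $\Sigma$ diagonal. Write $W=XX^*$ with $X$ of size $m\times p$, and regard $\mu_{p,t}$ as a measure on such matrices. Let $\mu$ be the measure $\mathbf 1_{t>1}\,dt\,\mu_{p,t}$ with $p=n-r$ in case (a), and the measure $\sum_p\mu_{p,t}$ in case (b). By Theorems \ref{thm:law} and \ref{thm:seq}, the matrix $T$ is given by \eqref{eq:T} under $\mu$, and it equals $0$ with the remaining probability. In case (b) this probability is zero. In case (a) we write $\Delta=n-d$, and by \eqref{eq:chernoff} it is at most
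\begin{equation}\label{eq:rho}
\Prob(N+\Pi_1\ge p-1)\le Ce^{-c\Delta^2/n}\le Cv.
\end{equation}

\medskip
\textbf{\textit{Diagonal entries.}} We claim that
\begin{equation}\label{eq:diag}
\int(T_{ii}-1)^2\,d\mu\le Cvq_i^2.
\end{equation}
Write the $i$th row of $X$ as $\sqrt{\sigma_i}\,z^*$, and let $X'$ consist of the other rows. Put
$$
A=tI_p+X'^*X',\qquad\xi=z^*A^{-1}z,\qquad a=\Tr A^{-1}.
$$
Since $\det(tI_p+X^*X)=(1+\sigma_i\xi)\det A$, we have $T_{ii}=(1-q_i+q_i\xi)^{-1}$ and $d\mu=(1-q_i+q_i\xi)\,d\Q$. Here $\Q$ is the product of the standard Gaussian law of $z$ and the measure $\mu$ for the covariance with the $i$th coordinate deleted. It has mass at most $1$, and we write $\Q[\,\cdot\,]$ for its integrals. Thus
\begin{equation}\label{eq:split}
\begin{split}
\int(T_{ii}-1)^2\,d\mu&=q_i^2\,\Q\Big[\frac{(1-\xi)^2}{1-q_i+q_i\xi}\Big]\\
&\le q_i^2\Big(2\,\Q[(1-\xi)^2]+\Q\big[\min(1+\sigma_i,\xi^{-1})\mathbf 1_{\xi<1/2}\big]\Big).
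\end{split}
\end{equation}

Given $(p,t,X')$, let $J$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $tA^{-1}$. Then $J$ has conditional mean $ta$, and it equals $j$ with conditional probability $t^je_{p-j}(X'^*X')/\det A$. By \eqref{eq:CB}, the weight of $(p,t,j)$ under $\Q$ is
$$
\frac{t^je^{-t}}{j!}\,\Prob(N_i=p-j).
$$
So in case (b) the variable $J$ is Poisson with mean $t$. In case (a) it has the law of $p-N_i$, and given $J$ the variable $t$ has the Gamma law with shape $J+1$, all restricted to $J\ge0$ and $t>1$.

The conditional mean of $\xi$ is $a$, and its conditional variance is at most $2\Tr A^{-2}\le2a/t$. By Jensen's inequality,
$$
\Q[(1-\xi)^2]\le\Q\big[(1-J/t)^2+2J/t^2\big].
$$
In case (b) the right side equals $3/t$. In case (a), the mean of the integrand under the Gamma law is $3/(J-1)$ if $J\ge2$, and the integrand is at most $3$ if $J\le1$ and $t>1$. So the right side is at most $9\,\E[(p-N_i+1)^{-1}\mathbf 1_{N_i\le p}]$, which is at most $C/\Delta$ by \eqref{eq:chernoff}. In both cases $\Q[(1-\xi)^2]\le Cv$.

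Next we bound the measure of the event $\xi<1/2$. If $a<3/4$, Markov's inequality shows that $J<7t/8$ with conditional probability at least $1/7$. If $a\ge3/4$, we use the lower tail bound $\Prob(\xi\le a-2\sqrt{x\Tr A^{-2}})\le e^{-x}$ of \cite[Lemma 1]{LM}. It shows that $\xi<1/2$ with conditional probability at most $\exp(-t(a-\frac12)^2/(4a))\le e^{-t/48}$. Hence
$$
\Q[\mathbf 1_{\xi<1/2}]\le7\,\Q[\mathbf 1_{J<7t/8}]+\Q[e^{-t/48}].
$$
In case (b) this is at most $Ce^{-ct}$, and \eqref{eq:diag} follows from \eqref{eq:split}. In case (a), the Chernoff bounds for the Gamma law and for $N$ give
\begin{equation}\label{eq:tail}
\Q[\mathbf 1_{\xi<1/2}]\le C\,\E\big[e^{-c(p-N_i)}\mathbf 1_{N_i\le p}\big]\le Ce^{-c\Delta^2/n}.
\end{equation}

To finish case (a) we need a rough bound on $\xi^{-1}$ which does not depend on $\|\Sigma\|$. At most $d(1+1/n)\le d+1$ of the $\sigma_j$ exceed $n$. Let $P$ be the projection onto the common kernel of the corresponding rows of $X'$. Its rank is at least $p-d-1$, which is at least $5$ if $C_0$ is large. Let $\zeta$ be the sum of the squared norms of the other rows of $X'$. By the Cauchy--Schwarz inequality,
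$$
\xi\ge\frac{\|Pz\|^4}{(Pz)^*A(Pz)}\ge\frac{\|Pz\|^2}{t+\zeta},
$$
and the conditional mean of $\|Pz\|^{-4}$ is at most $1$. By Theorem \ref{thm:law}, applied without the $i$th coordinate, we can realize $X'X'^*$ as a matrix dominated by the scatter matrix of $n$ ordinary samples. So $\zeta$ is dominated by a nonnegative Gaussian quadratic form with mean at most $n\sum_{\sigma_j\le n}\sigma_j\le n(n+1)d$. The second moment of such a form is at most three times the square of its mean. Since also $\Q[t^2]\le(p+2)^2$, we get $\Q[\xi^{-2}]\le Cn^6$. Together with \eqref{eq:tail}, this gives
$$
\Q[\xi^{-1}\mathbf 1_{\xi<1/2}]\le Cn^3e^{-c\Delta^2/n}\le Cv
$$
if $C_0$ is large. This proves \eqref{eq:diag}.

\medskip
\textbf{\textit{Off--diagonal entries.}} Put $\pi_\alpha=\int\det T_\alpha\,d\mu$. For $i\ne j$, the identity $|T_{ij}|^2=T_{ii}T_{jj}-\det T_{\{i,j\}}$ gives
$$
\int|T_{ij}|^2\,d\mu=\int(T_{ii}-1)(T_{jj}-1)\,d\mu+\big(\pi_{\{i\}}+\pi_{\{j\}}-\pi_\emptyset-\pi_{\{i,j\}}\big).
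$$
In case (b) every $\pi_\alpha$ equals $1$, and the last term vanishes. In case (a), by \eqref{eq:pi}, it equals
$$
q_iq_j\big(\Prob(N_{\{i,j\}}+\Pi_1=p-1)-\Prob(N_{\{i,j\}}+\Pi_1=p)\big).
$$
So \eqref{eq:rho} and \eqref{eq:diag} give, in both cases,
\begin{equation}\label{eq:entries}
\E(T_{ii}-1)^2\le Cv,\qquad\E|T_{ij}|^2\le Cvq_iq_j\quad(i\ne j).
\end{equation}

\medskip
\textbf{\textit{Conclusion.}} The law of $T$ is invariant under conjugation by diagonal matrices of signs. Hence off--diagonal entries which belong to different pairs $\{i,j\}$ are orthogonal to each other and to the diagonal entries. By \eqref{eq:entries},
$$
\E|u^*(T-I_m)w|^2\le Cv\Big(\sum_i|u(i)w(i)|\Big)^2+Cv\sum_{i\ne j}|u(i)|^2|w(j)|^2\le Cv,
$$
where $u(i)$ and $w(i)$ denote coordinates. By the same symmetry the matrix $\E(T-I_m)^2$ is diagonal, and its $i$th entry is at most $Cv(1+q_i\sum_jq_j)\le C(d+1)v$. This proves Theorem \ref{thm:variance}. \qed

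\end{document}
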